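\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}

\numberwithin{equation}{section}

\newtheorem{Th}{Theorem}[section]

\theoremstyle{definition}
\newtheorem{Example}[Th]{Example}
\newtheorem{df}[Th]{Definition}

\theoremstyle{remark}
\newtheorem{Remark}[Th]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}

\begin{document}

\title{A SHORT PROOF OF THE WEIERSTRASS CONDITION\\ ON TIME SCALES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give an elementary proof of the Weierstrass necessary condition of
Malinowska and Torres for piecewise rd-continuously differentiable strong
local minimizers on time scales. The Lagrangian is assumed to be jointly
continuous, differentiable in the velocity, and convex in the velocity at
right-scattered points. The condition can then fail only on or at the end of
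a real interval contained in the time scale, and there a single triangular
variation lowers the functional. An example shows that separate continuity of
the Lagrangian and its partial derivatives would not suffice.
\end{abstract}

\section{Introduction}

The calculus on time scales treats continuous time, discrete time, and their
mixtures in a common language \cite{BP}. Its variational theory goes back to
Bohner \cite{B} and to Hilscher and Zeidan \cite{HZ}, who studied weak local
minimizers.

Strong minimizers were considered by Malinowska and Torres
\cite[Theorem~3.3]{MT}, who obtained the Weierstrass condition for Lagrangians
that are convex in the velocity at right-scattered points. Theirs is the only
direct proof of this theorem known to us. It delta differentiates the
functional along a family of variations indexed by the time scale, and uses
differentiation under the delta integral, a chain rule, equality of mixed
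delta derivatives, integration by parts, and the Euler--Lagrange equation.
Related results came later from optimal control: a Pontryagin maximum
principle, with maximization at almost every right-dense point, was derived
from Ekeland's principle in \cite{BT}; another version, for time scales
satisfying a density condition, was obtained with packages of needle
variations in \cite{BKLS}. In continuous time it has long been known that
piecewise linear variations give the Weierstrass condition without
differentiating the Lagrangian in the state variable; see Frink and Frink
\cite{FF}, and \cite{G} for related variations in multiple integrals. The
shortest argument of this kind that we know takes a triangular variation,
divides the increment of the functional by its width, and sends first the
width and then one of the slopes to zero.

Here we observe that the convexity hypothesis removes the time scale from the
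problem. Convexity passes to limits, so there are no right-scattered points
near a point where the Weierstrass condition fails, and one may work on a real
interval. On that interval we fix both slopes in advance and compare the
integrands pointwise. None of the five tools listed above is needed, no limit
of integrals is taken, and the classical Weierstrass condition is proved along
the way, not quoted. The triangular variation is classical (see, e.g.,
\cite[(2.1)]{MMM}), and so is the subtraction of a total derivative to obtain
a pointwise inequality, as in Carath\'eodory's method of equivalent problems
\cite{C}. Our contribution is the reduction to a real interval and the way it
is combined with these two devices.

Section~\ref{sec:tsc} fixes the notation. In Section~\ref{sec:mr} we show that
the continuity assumed in \cite{MT} cannot be read as separate continuity,
since the theorem would then be false (cf.\ Example~\ref{ex:sep}). We then
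prove the theorem, under the convexity hypothesis of \cite{MT}, for every
jointly continuous Lagrangian that is differentiable in the velocity (cf.\
Theorem~\ref{Weier}). Particular time scales are discussed in
Section~\ref{sec:ex}.

\section{Time Scales Calculus}
\label{sec:tsc}

We need little more than the definitions, for which see \cite{BP,HZ}.

A \emph{time scale} is a nonempty closed set $\T\subset\R$. We work with a
bounded one and suppose that $t_0=\min\T<\max\T=t_1$. The symbols $[c,d]$ and
$(c,d)$ always denote real intervals. Put
\[
\sigma(t)=\inf\{s\in\T:s>t\}\quad(t<t_1),\qquad \sigma(t_1)=t_1,\qquad
\mu(t)=\sigma(t)-t,
\]
and write $x^\sigma=x\circ\sigma$. A point $t\in\T$ is \emph{right-scattered}
if $\mu(t)>0$. It is \emph{right-dense} (\emph{left-dense}) if $\T$
accumulates at $t$ from the right (left). We set $\T^\kappa=\T$ if $t_1$ is
left-dense, and $\T^\kappa=\T\setminus\{t_1\}$ otherwise.

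The \emph{delta derivative} of a continuous function $x:\T\to\R$ at
$t\in\T^\kappa$ is
\[
x^\Delta(t)=\frac{x^\sigma(t)-x(t)}{\mu(t)}\quad\text{if }\mu(t)>0,
\qquad
x^\Delta(t)=\lim_{s\to t}\frac{x(s)-x(t)}{s-t}\quad\text{if }\mu(t)=0,
\]
when the limit exists. The class $C^1_{prd}$ consists of the continuous $x$
for which $x^\Delta$ exists outside a finite set, is continuous at all but
finitely many right-dense points, and has finite limits $x^\Delta(t+)$ at
right-dense points and $x^\Delta(t-)$ at left-dense points.

The \emph{delta integral}, defined through antiderivatives, is linear and is
additive over adjacent intervals. We use two further facts, for $c<d$ in $\T$.

\begin{itemize}
\item[(i)] If no point of $\T\cap[c,d]$ is right-scattered, then
$[c,d]\subset\T$. Indeed, for $s\in[c,d]\setminus\T$ the point
$\max(\T\cap[c,s])$ would be right-scattered.

\item[(ii)] If $[c,d]\subset\T$, then by the definitions $x^\sigma=x$ and
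$x^\Delta=x'$ on $(c,d)$, and the delta integral from $c$ to $d$ is the
ordinary integral.
\end{itemize}

\section{The Weierstrass Necessary Condition}
\label{sec:mr}

Given a Lagrangian $f=f(t,x,r)$ on $\T^\kappa\times\R\times\R$ and numbers
$\alpha,\beta$, consider the problem
\begin{equation}\label{vp}
\mathcal{L}[x]=\int_{t_0}^{t_1}f(t,x^\sigma(t),x^\Delta(t))\,\Delta t
\longrightarrow\min,\qquad x(t_0)=\alpha,\quad x(t_1)=\beta.
\end{equation}
The functions in $C^1_{prd}$ with these boundary values are called
\emph{admissible}, and $\|x\|_0=\sup_{t\in\T^\kappa}|x^\sigma(t)|$.

\begin{df}[\cite{MT}]
\label{def:slm}
We call an admissible $\bar x$ a \emph{strong local minimizer} of \eqref{vp}
if, for some $\delta>0$, no admissible $x$ satisfies both
$\|x-\bar x\|_0<\delta$ and $\mathcal{L}[x]<\mathcal{L}[\bar x]$.
\end{df}

The Weierstrass condition asks that the \emph{excess function}
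\[
E(t,x,r,q)=f(t,x,q)-f(t,x,r)-(q-r)f_r(t,x,r)
\]
be nonnegative along $\bar x$. The structural hypothesis \cite[(3.4)]{MT} says
that $\mu(t)f(t,x,\cdot)$ is convex, that is,
\begin{equation}\label{convex}
f(t,x,\cdot)\text{ is convex for every right-scattered $t$ and every }x\in\R.
\end{equation}

As for regularity, \cite{MT} requires continuous partial derivatives $f_x$ and
$f_r$, and continuity of $f$, $f_x$, $f_r$ in $t$. If $f_x$ and $f_r$ are
continuous in $(t,x,r)$, or just locally bounded, then $f$ is jointly
continuous by the mean value theorem. One might instead read the requirement
as continuity in $(x,r)$ and in $t$ separately, but then the Weierstrass
condition can fail:

\begin{Example}
\label{ex:sep}
Let $\T=[0,1]$, so that \eqref{convex} is vacuous. Take $\alpha=0$, $\beta=1$,
and
\[
f(t,x,r)=k(t,x)\,r^2(2-r)^2,\qquad
k(t,x)=\frac{(t^2-x^2)^2}{t^4+x^4},\qquad k(0,0)=1.
\]
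The function $k$ is smooth away from the origin, is even in $x$, and equals
$1$ on both axes. Hence $f$ is smooth in $(x,r)$ for each $t$, and $f$, $f_x$,
$f_r$ are continuous in $t$ for each $(x,r)$. Every admissible $x$ gives a
piecewise continuous integrand, because $k(t,x(t))=k(1,x(t)/t)$ has a limit as
$t\downarrow0$. Since $f\ge0$ and $k(t,t)=0$ for $t>0$, the function
$\bar x(t)=t$ is a global minimizer. Nevertheless,
$E(0,\bar x(0),\bar x'(0),0)=-1$.
\end{Example}

We therefore take $f$ to be jointly continuous. Neither the existence of $f_x$
nor the continuity of $f_r$ will be needed.

\begin{Th}[Weierstrass condition on time scales]
\label{Weier}
Let $f$ be jointly continuous, be differentiable in its third variable, and
satisfy \eqref{convex}. If $\bar x$ is a strong local minimizer of \eqref{vp},
then
\begin{equation}\label{wf}
E(t,\bar x^\sigma(t),\bar x^\Delta(t),q)\ge0
\qquad\text{for all }t\in\T^\kappa\text{ and }q\in\R.
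\end{equation}
Where $\bar x^\Delta(t)$ does not exist, the inequality holds with each of the
limits $\bar x^\Delta(t-)$ and $\bar x^\Delta(t+)$ in its place.
\end{Th}

\begin{proof}
Suppose that $E(a,y,r,q)<0$, where $a\in\T^\kappa$, $y=\bar x^\sigma(a)$, and
$r$ is $\bar x^\Delta(a)$ or one of the limits $\bar x^\Delta(a\pm)$.

\emph{Step 1: a real interval.}
A convex function lies above its tangents, so $f(a,y,\cdot)$ is not convex.
Pointwise limits of convex functions are convex, so by \eqref{convex} some
neighborhood of $a$ contains no right-scattered point. In particular
$y=\bar x(a)$ and, as $a\in\T^\kappa$, the point $a$ is right-dense or
left-dense. By (i), $\T$ contains an open real interval $J$ with endpoint $a$;
if $r$ is a one-sided limit, we take $J$ on the corresponding side. After
shortening $J$, we have $\bar x\in C^1(J)$ and
\begin{equation}\label{lim}
(\bar x(t),\bar x'(t))\to(y,r)\qquad\text{as }t\to a,\ t\in J.
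\end{equation}
(If $r=\bar x^\Delta(a)$, the limit of $\bar x'$ equals $r$ by the mean value
theorem.)

\emph{Step 2: two slopes.}
Put $u=q-r$ and $g(w)=f(a,y,r+wu)-f(a,y,r)$. Our supposition reads
$g(1)<g'(0)$. Choose $p$ with $g(1)<p<g'(0)$. Since $g(0)=0$, there is
$\theta>0$ with $g(-\theta)<-p\theta$. Thus $g(w)<pw$ for both $w=1$ and
$w=-\theta$. By \eqref{lim} and the continuity of $f$, we may shorten $J$ and
choose $\varepsilon>0$ so that
\begin{equation}\label{key}
f(t,\bar x(t)+z,\bar x'(t)+wu)-f(t,\bar x(t),\bar x'(t))<pw
\end{equation}
whenever $t\in J$, $|z|<\varepsilon$, and $w\in\{1,-\theta\}$.

\emph{Step 3: one variation.}
With $\delta$ as in Definition~\ref{def:slm}, take $c<d$ in $J$ such that
$|u|(d-c)<\min\{\varepsilon,\delta\}$. Let
\[
\eta(t)=\min\{t-c,\ \theta(d-t)\}\ \text{ on }[c,d],\qquad
\eta(t)=0\ \text{ elsewhere}.
\]
Then $x=\bar x+u\eta$ is admissible and
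$\sup|x-\bar x|<\min\{\varepsilon,\delta\}$. The integrands of
$\mathcal{L}[x]$ and $\mathcal{L}[\bar x]$ agree outside $[c,d]$, since
$\sigma(t)\le c$ for $t<c$. On $(c,d)$ we have $\eta'\in\{1,-\theta\}$ except
at one point. Therefore (ii) and \eqref{key} give
\[
\mathcal{L}[x]-\mathcal{L}[\bar x]
=\int_c^d\bigl[f(t,\bar x+u\eta,\bar x'+u\eta')-f(t,\bar x,\bar x')\bigr]\,dt
<p\int_c^d\eta'\,dt=0,
\]
contrary to the minimality of $\bar x$.
\end{proof}

\begin{Remark}
In \cite{MT} the points $t_0$ and $t_1$ may lie inside a larger time scale.
Restricting that time scale to $[t_0,t_1]$ does not change problem \eqref{vp}.
It changes $\sigma$ only at $t_1$, and only if $t_1$ was right-scattered. In
that case the inequality at $t_1$, if it is asserted there, follows at once
from \eqref{convex}.
\end{Remark}

\begin{Remark}
Under the same hypotheses, the proof applies without change to functions $x$
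with values in $\R^n$. The last term of $E$ becomes an inner product, and $u$
and $z$ become vectors, while $g$, $p$, $\theta$, and $\eta$ remain scalar.
\end{Remark}

\section{Special Cases}
\label{sec:ex}

Let $\T=[t_0,t_1]$. Then \eqref{convex} imposes nothing, and Steps 2 and 3
prove the classical Weierstrass condition.

\medskip

Let now $\T$ contain no nondegenerate real interval. This covers the finite
pieces of $\mathbb{Z}$ and $q^{\N}$ considered in \cite{MT}, the set
$\{1/n:n\in\N\}\cup\{0\}$, and the Cantor set. Step~1, which does not use
minimality, already ends in a contradiction. On such time scales the
hypotheses on $f$ in Theorem~\ref{Weier} thus imply \eqref{wf} for every
admissible function. Hypothesis \eqref{convex} cannot be omitted. To see this,
take the Lagrangian $f=r^2-r^4$ of \cite[Example~3.2]{MT} on $\T=\{0,1,2\}$,
with $\alpha=\beta=0$. Then $\|x\|_0=|x(1)|$ and
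$\mathcal{L}[x]=2\bigl(x(1)^2-x(1)^4\bigr)$, so $\bar x=0$ is a strong local
minimizer, although $E(t,0,0,2)=-12$.

\medskip

Finally, let $\T=[0,1]\cup\{2\}$, $f=r^2-(1-t)r^4$, and $\alpha=\beta=0$. The
only right-scattered point is $t=1$, where $f=r^2$, so \eqref{convex} holds.
The function $\bar x=0$ minimizes $\mathcal{L}$ among the admissible $x$ with
$|x^\Delta|\le1$. Since $E(0,0,0,2)=-12$, Theorem~\ref{Weier} shows that it is
not a strong local minimizer.

\begin{thebibliography}{99}

\bibitem{B}
Bohner, M. Calculus of variations on time scales.
\emph{Dynam. Systems Appl.}, 2004, \textbf{13}, 339--349.

\bibitem{BKLS}
Bohner, M., Kenzhebaev, K., Lavrova, O. and Stanzhytskyi, O.
Pontryagin's maximum principle for dynamic systems on time scales.
\emph{J. Difference Equ. Appl.}, 2017, \textbf{23}, 1161--1189.

\bibitem{BP}
Bohner, M. and Peterson, A. \emph{Dynamic equations on time scales}.
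Birkh\"auser, Boston, 2001.

\bibitem{BT}
Bourdin, L. and Tr\'elat, E. Pontryagin maximum principle for finite
dimensional nonlinear optimal control problems on time scales.
\emph{SIAM J. Control Optim.}, 2013, \textbf{51}, 3781--3813. arXiv:1302.3513

\bibitem{C}
Carath\'eodory, C. \emph{Variationsrechnung und partielle
Differentialgleichungen erster Ordnung}. Teubner, Leipzig, 1935.

\bibitem{FF}
Frink, A. H. and Frink, O. Polygonal variations.
\emph{Bull. Amer. Math. Soc.}, 1938, \textbf{44}, 539--547.

\bibitem{G}
Graves, L. M. The Weierstrass condition for multiple integral variation
problems. \emph{Duke Math. J.}, 1939, \textbf{5}, 656--660.

\bibitem{HZ}
Hilscher, R. and Zeidan, V. Calculus of variations on time scales: weak local
piecewise $C^1_{\rm rd}$ solutions with variable endpoints.
\emph{J. Math. Anal. Appl.}, 2004, \textbf{289}, 143--166.

\bibitem{MT}
Malinowska, A. B. and Torres, D. F. M. Strong minimizers of the calculus of
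variations on time scales and the Weierstrass condition.
\emph{Proc. Est. Acad. Sci.}, 2009, \textbf{58}, 205--212. arXiv:0905.1870

\bibitem{MMM}
Mardanov, M. J., Melikov, T. K. and Melik, S. T. Necessary conditions for a
minimum in classical calculus of variation problems in the presence of various
degenerations. Preprint, 2021. arXiv:2107.12010

\end{thebibliography}

\end{document}
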